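\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Hidden Convexity and a Sharp Computational Threshold for Projection-Penalized Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Projection-penalized principal component analysis (PCA) estimates the factor spaces of several sectors by minimizing a nonconvex criterion. We study when the minimizer can be computed, for sectors with a common number $K$ of factors. Suppose that some $K$-dimensional subspace carries, in every sector, more variance along each of its directions than along any direction orthogonal to it. We prove that the problem is then equivalent to a strongly convex program at every penalty level. The usual alternating algorithm converges linearly to the unique global minimizer, without knowing the subspace. This condition yields an exact threshold. Let each sector's Gram matrix be within $\eta>0$ of a rank-$K$ projection whose range lies within angle $\alpha\in(0,\pi/4]$ of a common subspace. If $2\eta<\cos2\alpha$, any relative accuracy is reached in a number of sweeps that depends on neither the dimensions nor the penalty. If $2\eta>\cos2\alpha$ and $K$ may grow, approximating the minimum within some constant factor is NP-hard, already for two sectors. On unrestricted data, the same hardness holds for a broad class of principal-angle penalties and for least squares with joint and individual factors.
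\end{abstract}

\noindent\textbf{Keywords}: Multi-task learning, Factor model, Projection subspace, Hidden convexity, NP-hardness

\section{Introduction}

Portfolios are usually managed by sector, and each sector needs its own risk model. The forces that move returns in different sectors overlap to an unknown degree. Fitting each sector alone ignores the overlap, and pooling the sectors ignores their differences. \citet{FWY} interpolate between the two. They add up the sectors' least squares criteria, penalize the distances between the projection matrices spanned by the factors, and build minimum variance portfolios from the fitted models.

The criterion is defined on a product of Grassmann manifolds and is not convex. At zero or infinite penalty it reduces to ordinary PCA. In between, \citet{FWY} update one sector at a time by an eigendecomposition. They observe that the iteration typically stops quickly, but give no guarantee that its limit minimizes the criterion. Cross-validation ranges over penalty levels, so a useful guarantee has to cover all of them. We therefore ask: \emph{how similar must the sectors be for the multi-task estimator to be computable at every penalty level?}

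We answer this question when all sectors have the same number of factors. The contributions are as follows.
(1) Under a checkable homogeneity condition, the criterion has a hidden convex structure (Theorem \ref{t:convex}). The condition does not involve the penalty, the number of sectors, or their relative sizes.
(2) Under the same condition, the algorithm of \citet{FWY}, with its default initialization, converges linearly to the global minimizer. Its stopping statistic also bounds the remaining error (Theorem \ref{t:alg}).
(3) For data with heterogeneity angle $\alpha$ and noise level $\eta$, the curve $2\eta=\cos2\alpha$ separates tractable from intractable classes (Theorem \ref{t:sharp}). On one side, the better of that algorithm and pooled PCA is an approximation scheme. On the other side, where the number of factors is allowed to grow, no polynomial-time approximation scheme exists unless P $=$ NP. As the noise vanishes, the critical angle tends to $45^\circ$.
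(4) On unrestricted data, the hardness persists for the other standard subspace distances and for least squares with joint and individual factors. Exact minimization of the original criterion is also hard with one factor and many sectors (Theorem \ref{t:other}).

This paper is related to multi-task subspace estimation. The same pairwise penalty appears in the multitask PCA of \citet{Yamane}, who apply local manifold optimization. \citet{Tian} penalize a spectral-norm distance between projections, \citet{LiuWeng} obtain minimax rates for robust multi-task PCA, and \citet{Fathi} align group-level components with global ones. \citet{Lock} separate joint from individual variation by least squares. These works mainly concern modeling and statistical accuracy, whereas we study the optimization problem.

The paper also connects to optimization under orthogonality constraints. \citet{Gilman} and \citet{Stable} give sufficient conditions for semidefinite relaxations of other PCA variants to be tight. \citet{LLY} prove that general quadratic optimization on the Grassmannian is NP-hard, and \citet{Shu} proves this for the unbalanced Procrustes problem. The present criterion has one fixed coupling term, with data entering only linearly, so it needs its own reduction. To our knowledge, neither global convergence nor hardness was known for it.

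Several of our tools have classical sources. For one factor and two periods, our homogeneity condition is the half-circle condition familiar from coupled oscillators; see \citet{SS} for consensus on Grassmannians. For a single matrix, it is the hypothesis of the $\tan2\theta$ theorem of \citet{DK}. We use the unitary dilation of \citet{Halmos} as a coordinate system, and we replace matrices by their absolute values as in \citet{Lieb}. Lemma \ref{l:concave} adapts the proof of Lieb's concavity theorem by \citet{Ando}. Lemma \ref{l:cone} uses a convex invertible cone in the sense of \citet{CL}. The reductions use second-order perturbation gadgets in the spirit of \citet{KKR}.

Section \ref{s:model} describes the estimator and the algorithm. Section \ref{s:theory} states the results, Section \ref{s:ex} gives two exact examples, and Section \ref{s:con} concludes. The proofs are in the Supplementary Material at the end.

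We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms, $\langle X,Y\rangle=\tr(X^\top Y)$, and $[X,Y]=XY-YX$. Functions of a symmetric matrix, such as $|X|$ and $\sgn X$, act on its eigenvalues. Projections are orthogonal. A \emph{reflection} is a symmetric matrix $S$ with $S^2=I$.

\section{Multi-sector Factor Model}\label{s:model}

\subsection{The Estimator}
There are $M\ge2$ sectors observed over $T$ periods. The $p_m\times T$ return matrix of sector $m$ is
\begin{equation}\label{e:model}
R^{(m)}=B^{(m)}F^{(m)\top}+E^{(m)},
\end{equation}
where $F^{(m)}$ is $T\times K$ and $1\le K<T$. Put $A_m=R^{(m)\top}R^{(m)}/T$ and $\tau=\lambda/T$, where $\lambda\ge0$ is the regularization parameter. Once the loadings are profiled out, the criterion of \citet{FWY} is
\begin{equation}\label{e:L}
L(P_1,\dots,P_M)=\sum_{m=1}^M\tr\{A_m(I-P_m)\}+\tau\sum_{m<j}\|P_m-P_j\|_F^2 ,
\end{equation}
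to be minimized over rank-$K$ projections. Let $L^*$ be its minimum. The fitted common components $R^{(m)}P_m$ and the residuals, from which the portfolios are built, are determined by these projections.

\subsection{The Alternating Algorithm}
The algorithm starts from individual PCA: $P_m^{(0)}$ projects onto the $K$ leading eigenvectors of $A_m$. A \emph{sweep} visits $m=1,\dots,M$ in turn. It replaces $P_m$ by the projection onto the $K$ leading eigenvectors of
\begin{equation}\label{e:update}
A_m+2\tau\sum_{j\ne m}P_j ,
\end{equation}
using the current values of the other projections. Let $P_m^{(i)}$ and $L^{(i)}$ be the projections and the loss after $i$ sweeps. Let $L^{\rm pool}$ be the loss of pooled PCA, in which every $P_m$ projects onto the $K$ leading eigenvectors of $\sum_mA_m$. We measure the work of the algorithm in sweeps, each consisting of $M$ exact eigendecompositions.

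\section{Global Optimality Theory}\label{s:theory}

Let $a=\max_m\|A_m\|$, and assume $a>0$.

\begin{assumption}\label{a:margin}
There are a rank-$K$ projection $P_0$ and a number $\gamma>0$ such that, for every $m$,
\[
\min_{\|u\|=1,\;P_0u=u}u^\top A_mu\;-\max_{\|v\|=1,\;P_0v=0}v^\top A_mv\;\ge\;2\gamma a .
\]
\end{assumption}

The range of $P_0$ need not be an eigenspace of any $A_m$. The existence of some $\gamma>0$ is unaffected by rescaling individual sectors. For a candidate $P_0$, such as the pooled PCA projection, the assumption is checked by computing two eigenvalues per sector.

The main analytic tool is the following trace inequality. Its first term is bilinear and is not concave by itself.

\begin{lemma}\label{l:concave}
The function
\[
f(Z_1,Z_2)=\tr(Z_1Z_2)+\tr\{(I-Z_1^2)^{1/2}(I-Z_2^2)^{1/2}\}
\]
is jointly concave on pairs of symmetric matrices of spectral norm at most one.
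\end{lemma}

Let $J=2P_0-I$. Define the convex set $\mathcal Z=\{Z=Z^\top:\ JZ=-ZJ,\ \|Z\|\le1\}$ and the maps
\begin{equation}\label{e:chart}
S(Z)=J(I-Z^2)^{1/2}+Z,\qquad P(Z)=\tfrac12\{I+S(Z)\}.
\end{equation}

\begin{theorem}[Hidden convexity]\label{t:convex}
Suppose Assumption \ref{a:margin} holds. For every $\lambda\ge0$:
\begin{itemize}
\item[(a)] Each $P(Z)$, $Z\in\mathcal Z$, is a rank-$K$ projection, and every global minimizer of $L$ has the form $(P(Z_1),\dots,P(Z_M))$.
\item[(b)] The function $L(P(Z_1),\dots,P(Z_M))-\frac{\gamma a}{4}\sum_m\|Z_m\|_F^2$ is convex on $\mathcal Z^M$.
\item[(c)] $L$ has a unique global minimizer $(\hat P_1,\dots,\hat P_M)$. Any stationary point of $L$ with $\max_m\|P_m-P_0\|<\sin(\pi/4)$ equals it.
\end{itemize}
\end{theorem}

The coordinates \eqref{e:chart} depend on $P_0$, but the algorithm does not. It stays inside the convex region automatically.

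\begin{theorem}[Global convergence]\label{t:alg}
Suppose Assumption \ref{a:margin} holds. Let $\lambda\ge0$ and $\kappa=\tau(M-1)/(\gamma^4a)$. Then every update is uniquely defined, and for $i\ge1$:
\begin{itemize}
\item[(a)] $L^{(i)}-L^*\le\kappa\,(L^{(i-1)}-L^{(i)})$, and hence
$L^{(i)}-L^*\le\big(\tfrac{\kappa}{1+\kappa}\big)^i\,(L^{(0)}-L^*)$.
\item[(b)] $\sum_m\|P_m^{(i)}-\hat P_m\|_F^2\le(L^{(i)}-L^*)/(\gamma^3a)$.
\item[(c)] Let $\epsilon\in(0,1)$ and $\bar\kappa=1+2/(\epsilon\gamma^4)$. If $i\ge\bar\kappa\log(3\bar\kappa/\epsilon)$, then
\[
\min\{L^{(i)},L^{\rm pool}\}\le(1+\epsilon)L^*.
\]
\end{itemize}
\end{theorem}

\citet{FWY} stop when $L^{(i-1)}-L^{(i)}$ falls below a tolerance. By part (a), the loss is then within $\kappa$ times that tolerance of the global minimum. The number of sweeps in part (c) does not depend on $\lambda$, $M$, $K$ or $T$.

For the factor model, the assumption follows from a bound on the population heterogeneity. Let $P^{(m)}$ project onto the column space of $F^{(m)}$.

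\begin{corollary}\label{c:factor}
In model \eqref{e:model}, suppose that $B^{(m)}F^{(m)\top}$ has $K$ singular values in $[s_m,\chi s_m]$ with $s_m>0$, and that $\|E^{(m)}\|\le\xi s_m$, for every $m$. Suppose also that $\max_m\|P^{(m)}-P_0\|\le\sin\alpha$ for some rank-$K$ projection $P_0$ and some $\alpha\in[0,\pi/4]$. If
\[
\cos\alpha-\chi\sin\alpha>2\xi,
\]
then, for all $\lambda\ge0$ simultaneously, the algorithm converges linearly to the unique global minimizer.
\end{corollary}

No distributional condition is needed, and $\lambda$ may depend on the data. If the noise ratio $\xi$ tends to zero, any fixed angle with $\tan\alpha<1/\chi$ is eventually allowed. The sectors need not be asymptotically homogeneous.

We next show that Assumption \ref{a:margin} locates the boundary of tractability. Let $\mathcal C(\alpha,\eta)$ consist of all tuples of positive semidefinite matrices $(A_1,\dots,A_M)$, with any $M$, $K$ and $T$, for which there are rank-$K$ projections $P_0,P_1^*,\dots,P_M^*$ such that
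\[
\|A_m-P_m^*\|\le\eta,\qquad\|P_m^*-P_0\|\le\sin\alpha,\qquad m=1,\dots,M .
\]
Here $\alpha$ measures heterogeneity, and $\eta$ absorbs both noise and unequal factor strengths.

\begin{theorem}[Sharp threshold]\label{t:sharp}
Fix $\alpha\in(0,\pi/4]$ and $\eta>0$.
\begin{itemize}
\item[(a)] Suppose $2\eta<\cos2\alpha$. For every instance in $\mathcal C(\alpha,\eta)$, every $\lambda\ge0$ and every $\epsilon\in(0,1/2)$, we have $\min\{L^{(i)},L^{\rm pool}\}\le(1+\epsilon)L^*$ after $i=O(\epsilon^{-1}\log\epsilon^{-1})$ sweeps. The implied constant depends only on $\alpha$ and $\eta$.
\item[(b)] Suppose $2\eta>\cos2\alpha$. There are constants $\epsilon_0,\tau_0>0$ such that approximating $L^*$ within a factor $1+\epsilon_0$ is NP-hard on rational instances in $\mathcal C(\alpha,\eta)$ with $M=2$, $T=2K$ and $\tau=\tau_0$, where $K$ is part of the input.
\end{itemize}
\end{theorem}

At $\alpha=\pi/4$, part (b) applies to every $\eta>0$. Each sector is then an almost noiseless factor model with a clear eigengap, so the difficulty comes from the coupling alone.

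One might hope to avoid the difficulty by changing the distance. Let $t_1,\dots,t_K$ be the squared sines of the principal angles between two rank-$K$ projections, and consider
\begin{equation}\label{e:rho}
\tr\{A_1(I-P_1)\}+\tr\{A_2(I-P_2)\}+K\rho_K(t_1,\dots,t_K).
\end{equation}

\begin{assumption}\label{a:pen}
There is a continuous nondecreasing $h:[0,1]\to[0,\infty)$, with a finite positive right derivative at some $t_0\in[0,1)$, such that $\rho_K(t_1,\dots,t_K)\ge K^{-1}\sum_ih(t_i)$ for all $K$, with equality when $t_1=\dots=t_K$.
\end{assumption}

Up to a scale factor that can be absorbed into the data, this covers the Frobenius, nuclear and spectral norms of $P_1-P_2$, all with $h(t)=\sqrt t$. It also covers the geodesic and Procrustes distances and their squares.

A second alternative imposes exact sharing of some factors, as in \citet{Lock}:
\begin{equation}\label{e:jive}
\min\ \sum_{m=1}^2\|R^{(m)}-X_m-Y_m\|_F^2\quad\text{subject to}\quad
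\operatorname{rank}\binom{X_1}{X_2}\le k_0,\quad\operatorname{rank}Y_m\le k_m .
\end{equation}

\begin{theorem}\label{t:other}
On unrestricted data, the following statements hold.
\begin{itemize}
\item[(a)] For every penalty satisfying Assumption \ref{a:pen}, there is $\epsilon_0>0$ such that approximating the infimum of \eqref{e:rho} within a factor $1+\epsilon_0$ is NP-hard, with $K$ part of the input.
\item[(b)] The same holds for \eqref{e:jive}, with the ranks part of the input.
\item[(c)] For \eqref{e:L} with $K=1$ and $M$ part of the input, computing $L^*$ within $\pm1/4$ is NP-hard, even when $a$ and $\tau$ are polynomially bounded in $M$.
\end{itemize}
\end{theorem}

\begin{remark}
The hardness results are worst-case statements, and they require $K$ or $M$ to grow. When both are fixed, \eqref{e:L} can be written as a quadratic program with a bounded number of quadratic constraints, for which polynomial-time methods exist \citep{Bienstock}.
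\end{remark}

\section{Two Examples}\label{s:ex}

\subsection{Failure on the Boundary}
The strict inequality in Theorem \ref{t:sharp}(a) is needed even for $M=T=2$ and $K=1$. Put $b=\sin2\alpha$ and $A_{1,2}=\frac12\diag(1\pm b,1\mp b)$. Let $P_{1,2}^*$ project onto the lines at angles $\pi/4\mp\alpha$ from the first axis, and $P_0$ onto the line at angle $\pi/4$. Then $\|A_m-P_m^*\|=\frac12\cos2\alpha$, so the instance lies in $\mathcal C(\alpha,\eta)$ whenever $2\eta\ge\cos2\alpha$.

For $s\in[0,1]$, the pair
\[
P_{1,2}=\frac12\begin{pmatrix}1\pm s&\sqrt{1-s^2}\\ \sqrt{1-s^2}&1\mp s\end{pmatrix}
\quad\text{has loss}\quad1-bs+2\tau s^2 .
\]
Take $b/4<\tau<b/2$. The algorithm starts at $s=1$ and never moves, and pooled PCA has the loss of $s=0$. The value $s=b/(4\tau)$ is strictly better than both.

\subsection{Large Penalties}
The number of sweeps must grow linearly in $\lambda$ if the algorithm is used alone. Let $M=2$ and $\tau>0$. If $(A_1+2\tau P_2)U=U\Lambda$ collects the $K$ leading eigenpairs, then $\Lambda\succeq2\tau I$. Hence $\|(I-P_2)U\|=\|(I-P_2)A_1U\Lambda^{-1}\|\le a/(2\tau)$, and likewise with the sectors exchanged.

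After $i$ sweeps, both projections are therefore within $ia/\tau$ of $P_2^{(0)}$. Under Assumption \ref{a:margin}, the minimizer tends to pooled PCA as $\tau\to\infty$. Unless pooled PCA equals $P_2^{(0)}$, approaching the minimizer takes order $\tau/a$ sweeps. This is why Theorem \ref{t:alg}(c) includes pooled PCA.

\section{Conclusion}\label{s:con}
For sectors with a common number of factors, homogeneity governs whether the multi-task estimator can be computed. When one subspace dominates its complement in every sector, the problem is convex in suitable coordinates and the alternating algorithm solves it at every penalty level. On the classes $\mathcal C(\alpha,\eta)$ with unbounded $K$, no polynomial-time method can extend this guarantee past the curve $2\eta=\cos2\alpha$ unless P $=$ NP. We have not treated sectors with different numbers of factors in the convexity theory.

\appendix
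\section*{Supplementary Material}
Standard facts on matrix functions, principal angles and the CS decomposition can be found in \citet{Bhatia}.

\section{Proofs of Convexity and Convergence}

\begin{proof}[Proof of Lemma \ref{l:concave}]
By continuity we may assume $\|Z_1\|,\|Z_2\|<1$. The matrices
\[
\mathbf a=Z_1\otimes I,\quad\mathbf b=I\otimes Z_2,\quad\mathbf x=(I-\mathbf a^2)^{1/2},\quad\mathbf y=(I-\mathbf b^2)^{1/2}
\]
commute. With $e=\operatorname{vec}I$, we have $f=e^\top(\mathbf{ab}+\mathbf{xy})e$. We claim that
\begin{equation}\label{e:sdp}
f(Z_1,Z_2)=\max\left\{e^\top We:\ W=W^\top,\
\begin{pmatrix}I&\mathbf a&\mathbf b\\ \mathbf a&I&W\\ \mathbf b&W&I\end{pmatrix}\succeq0\right\}.
\end{equation}
Put $Y=W-\mathbf{ab}$, which is symmetric. By taking a Schur complement, the constraint becomes
$\left(\begin{smallmatrix}\mathbf x^2&Y\\Y&\mathbf y^2\end{smallmatrix}\right)\succeq0$.
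It holds for $Y=\mathbf{xy}$.

Conversely, the constraint implies that $\Gamma=\mathbf x^{-1}Y\mathbf y^{-1}$ has norm at most one. The symmetric matrix
\[
(\mathbf{xy})^{-1/2}Y(\mathbf{xy})^{-1/2}=(\mathbf x\mathbf y^{-1})^{1/2}\,\Gamma\,(\mathbf x\mathbf y^{-1})^{-1/2}
\]
is similar to $\Gamma$, so its eigenvalues are at most one. Thus $Y\preceq\mathbf{xy}$, which proves \eqref{e:sdp}. The constraint in \eqref{e:sdp} is jointly convex in $(Z_1,Z_2,W)$ and the objective is linear, so the maximum is concave.
\end{proof}

For the rest of this section, let $g=\gamma a$ and use a basis in which $J=\diag(I_K,-I_{T-K})$. Let $\nu_m$ be the midpoint of the two extrema in Assumption \ref{a:margin}, and set $H_m=A_m-\nu_mI$. Then
\begin{equation}\label{e:H}
\|H_m\|\le a,\qquad H_m^\circ:=\tfrac12(JH_m+H_mJ)\succeq gI .
\end{equation}
The reflections $S_m=2P_m-I$ have fixed trace. Therefore $L=\text{const}-\Phi/2$, where
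\[
\Phi(S_1,\dots,S_M)=\sum_m\tr(H_mS_m)+\tau\sum_{m<j}\tr(S_mS_j).
\]
Write $D(Z)=(I-Z^2)^{1/2}$ and $\Psi(Z_1,\dots,Z_M)=\Phi(S(Z_1),\dots,S(Z_M))$.

\begin{proof}[Proof of Theorem \ref{t:convex}]
(a) An element of $\mathcal Z$ has the form $Z=\left(\begin{smallmatrix}0&N\\N^\top&0\end{smallmatrix}\right)$. The matrix $D(Z)$ commutes with $J$ and $Z$, so $S(Z)^2=I$. Since $NN^\top$ and $N^\top N$ have the same nonzero eigenvalues, $\tr S(Z)=2K-T$. Hence $P(Z)$ is a rank-$K$ projection.

Any reflection can be split into block-diagonal and off-diagonal parts as $S=JX+Z$, where $X=\frac12(JS+SJ)$. The block-diagonal part of $S^2=I$ reads $X^2+Z^2=I$. Thus $Z\in\mathcal Z$ and $|X|=D(Z)$. In this notation,
\begin{equation}\label{e:split}
\Phi=\sum_m\{\tr(H_m^\circ X_m)+\tr(H_mZ_m)\}+\tau\sum_{m<j}\{\tr(X_mX_j)+\tr(Z_mZ_j)\}.
\end{equation}
Replace every $X_m$ by $|X_m|$, that is, $S_m$ by $S(Z_m)$. Let $X^\pm\succeq0$ denote positive and negative parts. Then $\Phi$ increases by
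\[
2\sum_m\tr(H_m^\circ X_m^-)+2\tau\sum_{m<j}\{\tr(X_m^+X_j^-)+\tr(X_m^-X_j^+)\}.
\]
This is positive unless every $X_m^-$ vanishes, which proves (a).

(b) By \eqref{e:split},
\[
\Psi=\sum_m\big[\tr\{(H_m^\circ-gI)D(Z_m)\}+g\tr D(Z_m)+\tr(H_mZ_m)\big]+\tau\sum_{m<j}f(Z_m,Z_j).
\]
The map $D$ is matrix concave, because $I-Z^2$ is matrix concave and the square root is matrix monotone and concave. So the first term is concave by \eqref{e:H}. The scalar function $\sqrt{1-z^2}+z^2/2$ is concave on $[-1,1]$, so $\tr D(Z)+\frac12\|Z\|_F^2$ is concave. With Lemma \ref{l:concave}, we conclude that $\Psi+\frac g2\sum_m\|Z_m\|_F^2$ is concave. This is (b).

(c) Existence follows from compactness, and uniqueness from (a) and (b). Since $4(P-P_0)^2=(S-J)^2=2I-2X$, the inequality $\|P-P_0\|<\sin(\pi/4)$ is equivalent to $X\succ0$. In that case $S=S(Z)$ with $\|Z\|<1$, where \eqref{e:chart} is smooth. A stationary point of $L$ in this region is thus an interior stationary point of the concave function $\Psi$, and so it is the maximizer.
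\end{proof}

Let $\mathcal K$ be the set of real symmetric matrices $V$ such that
\[
\operatorname{Re}(z^*JVz)\ge\gamma\,|z^*JVz|>0\qquad\text{for all nonzero }z\in\mathbb C^T .
\]
It is closed under addition and positive scaling. By \eqref{e:H}, it contains every $H_m$.

\begin{lemma}\label{l:cone}
Every $V\in\mathcal K$ is invertible and has exactly $K$ positive eigenvalues. The matrix $S=\sgn V$ belongs to $\mathcal K$ and satisfies $\frac12(JS+SJ)\succeq\gamma I$. In particular, $S=S(Z)$ for some $Z$ in the convex set $\mathcal Z_\gamma=\{Z\in\mathcal Z:\|Z\|^2\le1-\gamma^2\}$.
\end{lemma}

\begin{proof}
Invertibility is immediate. For $z=Vy$, the number $z^*JV^{-1}z=y^*VJy$ is the conjugate of $y^*JVy$. Hence $V^{-1}\in\mathcal K$. The iteration $V\mapsto(V+V^{-1})/2$ therefore stays in $\mathcal K$, and it converges to $S$. In the limit, $\operatorname{Re}(z^*JSz)\ge\gamma|z^*JSz|$.

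The matrix $JS$ is orthogonal. Taking $z$ to be an eigenvector shows that each of its eigenvalues has real part at least $\gamma$. Since $JS$ is normal, $X=\frac12(JS+SJ)\succeq\gamma I$. This gives $S\in\mathcal K$. It also gives $X=|X|=D(Z)$, so $S=S(Z)$ with $Z\in\mathcal Z_\gamma$. Finally, $S(Z)$ has exactly $K$ positive eigenvalues, and hence so does $V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:alg}]
The matrix \eqref{e:update} differs from $H_m+\tau\sum_{j\ne m}S_j$ by a multiple of $I$. By Lemma \ref{l:cone} and induction, the algorithm starts at $S_m=\sgn H_m$, each update is $S_m\leftarrow\sgn(H_m+\tau\sum_{j\ne m}S_j)$, and all iterates lie in $\mathcal K\cap S(\mathcal Z_\gamma)$.

On $z^2\le1-\gamma^2$, the function $\sqrt{1-z^2}$ has Lipschitz constant $\sqrt{1-\gamma^2}/\gamma$. A function of symmetric matrices has the same Lipschitz constant in Frobenius norm as the scalar function. The two terms of $S(Z)$ in \eqref{e:chart} lie in orthogonal subspaces, so
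\begin{equation}\label{e:lip}
\|S(Z)-S(Z')\|_F\le\gamma^{-1}\|Z-Z'\|_F\qquad(Z,Z'\in\mathcal Z_\gamma).
\end{equation}
The derivative of $S(\cdot)$ on $\mathcal Z_\gamma$ obeys the same bound.

(a) Put $\mu=\tau(M-1)$. Let one sweep take $S_m$ to $S_m'=S(Z_m')$, and write $\Delta_m=S_m'-S_m$. Then $S_m'=\sgn V_m$, where
\[
V_m=H_m+\tau\sum_{j<m}S_j'+\tau\sum_{j>m}S_j .
\]
For a unit vector $u$, we have $\|V_mu\|\ge u^\top JV_mu\ge g+\mu\gamma$. The $m$th update raises $\Phi$ by $\tr(V_m\Delta_m)=\frac12\tr(|V_m|\Delta_m^2)$. Hence
\begin{equation}\label{e:gain}
\Phi(S')-\Phi(S)\ge\tfrac12(g+\mu\gamma)\sum_m\|\Delta_m\|_F^2 .
\end{equation}

Now differentiate $\Psi$ at $Z'$ in a direction $\dot Z_m$, and let $\dot S_m$ be the induced change in $S(Z_m)$. The derivative is $\langle V_m+\tau\sum_{j>m}\Delta_j,\dot S_m\rangle$. The term $\langle V_m,\dot S_m\rangle$ vanishes, because $S_m'$ maximizes $\tr(V_mS)$ over reflections and $Z_m'$ is interior to $\mathcal Z$. By \eqref{e:lip} and Cauchy--Schwarz,
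\[
\|\nabla\Psi(Z')\|_F^2\le\frac{\tau^2}{\gamma^2}\sum_m\Big\|\sum_{j>m}\Delta_j\Big\|_F^2\le\frac{\mu^2}{\gamma^2}\sum_m\|\Delta_m\|_F^2 .
\]
Since $\Psi$ is $g$-strongly concave, $\max\Psi-\Psi(Z')\le\|\nabla\Psi(Z')\|_F^2/(2g)$. Together with \eqref{e:gain}, this gives
\[
\max\Psi-\Phi(S')\le\frac{\mu^2}{g\gamma^2(g+\mu\gamma)}\{\Phi(S')-\Phi(S)\}\le\kappa\{\Phi(S')-\Phi(S)\}.
\]
By Theorem \ref{t:convex}(a), this is the first inequality in (a). The second follows by rearranging and iterating.

(b) Let $\hat Z$ maximize $\Psi$. Strong concavity gives $\frac g2\sum_m\|Z_m^{(i)}-\hat Z_m\|_F^2\le2(L^{(i)}-L^*)$. By (a), $\hat Z_m$ is a limit of points in $\mathcal Z_\gamma$, so it lies in $\mathcal Z_\gamma$. Now apply \eqref{e:lip} and $P=(I+S)/2$.

(c) Define the excess fitting error
\[
c_m(P)=\tr\{A_m(P_m^{(0)}-P)\}=\big\||H_m|^{1/2}(P-P_m^{(0)})\big\|_F^2 ,
\]
where $gI\preceq|H_m|\preceq aI$. Then $L=L_0+\mathcal E$, with a constant $L_0\ge0$ and
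$\mathcal E=\sum_mc_m(P_m)+\tau\sum_{m<j}\|P_m-P_j\|_F^2$. Let $\mathcal E^*\le L^*$ be the minimum of $\mathcal E$.

Suppose first that $\tau M\ge2a/\epsilon$. Pooled PCA minimizes $\sum_mc_m(P)$. Hence, for each $j$,
\[
\mathcal E^{\rm pool}\le\sum_mc_m(\hat P_j)\le(1+\epsilon)\sum_mc_m(\hat P_m)+(1+\epsilon^{-1})\,a\sum_m\|\hat P_m-\hat P_j\|_F^2 .
\]
Averaging over $j$ gives $\mathcal E^{\rm pool}\le(1+\epsilon)\mathcal E^*$, so $L^{\rm pool}\le(1+\epsilon)L^*$.

Otherwise $1+\kappa\le\bar\kappa$. By the triangle inequality,
\[
\mathcal E^{(0)}\le3\tau\sum_{m<j}\|\hat P_m-\hat P_j\|_F^2+\frac{3\mu}{g}\sum_mc_m(\hat P_m)\le3\bar\kappa\,\mathcal E^* .
\]
Part (a) now gives $L^{(i)}-L^*\le3\bar\kappa e^{-i/\bar\kappa}L^*\le\epsilon L^*$.
\end{proof}

\begin{proof}[Proofs of Corollary \ref{c:factor} and Theorem \ref{t:sharp}(a)]
Let $u$ and $v$ be unit vectors with $P_0u=u$ and $P_0v=0$. If a projection $P$ satisfies $\|P-P_0\|\le\sin\alpha$, then $\|Pu\|\ge\cos\alpha$ and $\|Pv\|\le\sin\alpha$.

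In the corollary, this gives
\[
\|R^{(m)}u\|\ge s_m(\cos\alpha-\xi)>s_m(\chi\sin\alpha+\xi)\ge\|R^{(m)}v\|,
\]
so Assumption \ref{a:margin} holds with some $\gamma>0$. On $\mathcal C(\alpha,\eta)$, it gives $u^\top A_mu-v^\top A_mv\ge\cos2\alpha-2\eta$. Since $a\le1+\eta$, the assumption holds with $\gamma=(\cos2\alpha-2\eta)/(2+2\eta)$. Theorem \ref{t:alg} proves both claims.
\end{proof}

\section{Proofs of Hardness}

We use two published results.

\medskip\noindent\textbf{Fact 1} \citep{ALMSS,AK}. There is $c_0>0$ such that it is NP-hard to estimate, within $\pm c_0n$, the maximum cut of an $n$-vertex graph of maximum degree three.

\medskip\noindent\textbf{Fact 2} \citep{GE}. There is $\beta<1$ such that, for every odd prime $d$, there are explicit $d\times d$ unitary matrices $U_1,\dots,U_8$ with
$\|\frac18\sum_iU_iXU_i^*\|_F\le\beta\|X\|_F$ for all traceless $X$. Their entries can be computed to any precision in polynomial time.

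\medskip
Implied constants below never depend on the graph. The parameters $w,\varepsilon,\zeta,\delta$ are rational constants chosen in that order, and an implied constant may depend on the parameters already chosen.

\begin{lemma}\label{l:core}
There is $c_1>0$ such that it is NP-hard to estimate
\[
v_0(C,G)=\max_{O^\top O=I_K}\ \big\{\langle G,O\rangle-\tfrac14\|[C,O]\|_F^2\big\}
\]
within $\pm c_1K$, for rational $K\times K$ matrices $C=C^\top$ and $G$ of spectral norm $O(1)$.
\end{lemma}

\begin{proof}
Take a graph as in Fact 1, with $n\ge2$ and adjacency matrix $\mathsf A$. Let $u^*$ be the least possible number of uncut edges. Choose a power of two $q\in[n,2n)$ and a prime $d\in(q,2q)$, and put $\ell=nd$. For $x\in\{\pm1\}^n$, write $\Sigma_x=\diag(x)\otimes I_d$.

\emph{Step 1: a bounded number of commutators detects the matrices $\Sigma_x$.}
Let $X$ be a real $d\times d$ matrix with traceless part $X_0$. Fact 2 gives
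\[
(1-\beta)\|X_0\|_F\le\Big\|X_0-\frac18\sum_iU_iX_0U_i^*\Big\|_F\le\frac18\sum_i\|[X,U_i]\|_F .
\]
Let $W_1,\dots,W_{16}$ be rational approximations to the real and imaginary parts of the $U_i$, with spectral error at most $(1-\beta)/8$. Then $\|X_0\|_F^2=O(\sum_i\|[X,W_i]\|_F^2)$.

Let $Y_1,\dots,Y_n$ be $d\times d$ diagonal matrices whose diagonals are distinct rows of a Sylvester--Hadamard matrix of order $q$, padded with zeros. Then $\|Y_r-Y_s\|_F^2=2q\ge d$ for $r\ne s$. Define
\[
\Gamma_i=I_n\otimes W_i\ \ (i\le16),\qquad\Gamma_{17}=\diag(Y_1,\dots,Y_n),\qquad\Gamma_{18}=I_\ell .
\]
Let $O$ be an orthogonal $\ell\times\ell$ matrix, and put $\omega^2=\sum_{i\le17}\|[O,\Gamma_i]\|_F^2$. Applying the bound on $X_0$ to each $d\times d$ block gives an $n\times n$ matrix $N$ with $\|O-N\otimes I_d\|_F=O(\omega)$. Moreover,
\[
d\sum_{r\ne s}N_{rs}^2\le\|[N\otimes I_d,\Gamma_{17}]\|_F^2=O(\omega^2),
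\]
so we may take $N$ diagonal. A nearest orthogonal matrix to $N\otimes I_d$ is then some $\Sigma_x$. Consequently
\begin{equation}\label{e:rigid}
\min_x\|O-\Sigma_x\|_F=O(\omega).
\end{equation}

\emph{Step 2: twenty-one orthogonal matrices.}
For orthogonal $\ell\times\ell$ matrices $O_0,\dots,O_{20}$, set
\[
Q=\sum_{0\le i<j\le20}\|O_i^\top E_{ij}-\tilde E_{ij}O_j\|_F^2 .
\]
The only nonzero coefficients are
\begin{gather*}
E_{0j}=\tilde E_{0j}=wI\ \ (1\le j\le20),\qquad E_{i,20}=\tilde E_{i,20}=w\Gamma_i\ \ (1\le i\le18),\\
E_{19,20}=-\tilde E_{19,20}=\mathsf A\otimes I_d .
\end{gather*}
Write $Q=w^2Q_0+Q_1$, where $Q_1$ is the $(19,20)$ term. If every $O_i$ equals $\Sigma_x$, then $Q_0=0$, and $Q_1$ is $8d$ times the number of edges left uncut by $x$.

In general, the terms $(0,j)$ and $(18,20)$ show that all $O_j$ and $O_j^\top$ are within $O(\sqrt{Q_0})$ of $O_0$ in Frobenius norm. The terms $(i,20)$ and \eqref{e:rigid} then put them all within $O(\sqrt{Q_0})$ of a single $\Sigma_x$. Since $\|\mathsf A\|\le3$, it follows that $Q_1\ge8du^*-O(\sqrt{\ell Q_0})$. Minimizing over the value of $Q_0$ yields
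\begin{equation}\label{e:Q}
8du^*-O(\ell/w^2)\le\min Q\le8du^*,
\end{equation}
with an implied constant independent of $w$.

\emph{Step 3: one orthogonal matrix.}
Let $K=21\ell$ and $C=\diag(0,1,\dots,20)\otimes I_\ell$. Let $G$ have zero diagonal blocks and, for $i<j$, blocks $G_{ij}=(j-i)E_{ij}$ and $G_{ji}=-(j-i)\tilde E_{ij}^\top$. For $U=\diag(O_0,\dots,O_{20})$, put $\Omega=\frac12(U^\top G-G^\top U)$. By the parallelogram law,
\[
\phi(U):=\sum_{i\ne j}\frac{\|\Omega_{ij}\|_F^2}{(i-j)^2}=\sum_{i<j}\big(\|E_{ij}\|_F^2+\|\tilde E_{ij}\|_F^2\big)-\frac Q2 .
\]
We claim that
\begin{equation}\label{e:second}
v_0(C,\varepsilon G)=\varepsilon^2\max_U\phi(U)+O(\varepsilon^3K).
\end{equation}
For the lower bound, take $O=U\exp(\varepsilon\Xi)$, where $\Xi_{ii}=0$ and $\Xi_{ij}=2\Omega_{ij}/(i-j)^2$. The matrix $\Xi$ is skew-symmetric and has bounded norm. Expanding the exponential gives the value $\varepsilon^2\phi(U)+O(\varepsilon^3K)$.

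For the upper bound, let $O$ be any orthogonal matrix. By polar decomposition, choose $U$ so that $V=U^\top O$ has positive semidefinite diagonal blocks. The matrix $I-\frac12(V+V^\top)$ is positive semidefinite, and its trace is
\[
\sum_i\tr(I-V_{ii})\le\sum_i\tr(I-V_{ii}^2)=\sum_{i\ne j}\|V_{ij}\|_F^2 .
\]
Since $\tr(U^\top G)=0$, we obtain $\langle G,O\rangle\le\langle\Omega,V\rangle+\|G\|\sum_{i\ne j}\|V_{ij}\|_F^2$. For small $\varepsilon$, the objective is therefore at most
\[
\varepsilon\langle\Omega,V\rangle-\frac{1-4\varepsilon\|G\|}{4}\sum_{i\ne j}(i-j)^2\|V_{ij}\|_F^2\le\frac{\varepsilon^2\phi(U)}{1-4\varepsilon\|G\|}.
\]
This proves \eqref{e:second}.

Choose $w$ large, then $\varepsilon$ small, then $c_1$ small. By \eqref{e:Q} and \eqref{e:second}, an estimate of $v_0(C,\varepsilon G)$ within $\pm c_1K$ determines $u^*$ within $\pm c_0n$.
\end{proof}

From now on, $J=\diag(I_K,-I_K)$. For a symmetric $2K\times2K$ matrix $\Theta$, define
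\[
v(\Theta)=\max\{\tr(\Theta S)+\|S_{12}\|_F^2:\ S\text{ a traceless reflection}\},
\]
where $S_{12}$ is the upper right $K\times K$ block.

\begin{lemma}\label{l:refl}
There are $c>0$ and a family of rational symmetric traceless matrices $\Theta$ with $\|\Theta\|\le1$ such that:
\begin{itemize}
\item[(a)] it is NP-hard to estimate $v(\Theta)$ within $\pm3cK$ on this family;
\item[(b)] for each member there are traceless reflections $S,Y$ with $SY=-YS$ and
\[
\tr(\Theta S)+\tr(JY)-K\ge v(\Theta)-cK .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Given $(C,G)$ from Lemma \ref{l:core}, let
$\Theta=\left(\begin{smallmatrix}\zeta C&\zeta^2G/2\\ \zeta^2G^\top/2&-\zeta C\end{smallmatrix}\right)$.
For an orthogonal $O$ and a symmetric $X$ with $\|X\|\le1$, put $D=(I-X^2)^{1/2}$ and
\[
S=\begin{pmatrix}X&DO\\O^\top D&-O^\top XO\end{pmatrix},\qquad
Y=\begin{pmatrix}D&-XO\\-O^\top X&-O^\top DO\end{pmatrix}.
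\]
These are anticommuting traceless reflections. By the CS decomposition, every traceless reflection is such an $S$. Since $I-D\succeq0$ and $\tr(I-D)\le\|X\|_F^2$,
\[
\tr(\Theta S)+\|S_{12}\|_F^2=K+\zeta^2\langle G,O\rangle+\zeta\langle C+OCO^\top,X\rangle-\{1+O(\zeta^2)\}\|X\|_F^2 .
\]
Up to $O(\zeta^4K)$, this is maximized at $X=\zeta(C+OCO^\top)/2$. Using $\frac14\|C+OCO^\top\|_F^2=\|C\|_F^2-\frac14\|[C,O]\|_F^2$, we get
\[
v(\Theta)=K+\zeta^2\{\|C\|_F^2+v_0(C,G)\}+O(\zeta^4K).
\]
At this $X$ we have $\|X\|=O(\zeta)$, so $\tr(JY)-K=2\tr D-K=\|S_{12}\|_F^2+O(\zeta^4K)$. Both claims follow with $c=c_1\zeta^2/4$ and $\zeta$ small.
\end{proof}

\begin{lemma}\label{l:pair}
Let $\psi:[0,1]\to[0,\infty)$ be nondecreasing, with $\psi(t)=t+o(t)$ as $t\downarrow0$. For $\Theta$ as in Lemma \ref{l:refl} and rank-$K$ projections on $\mathbb R^{2K}$, put
\[
\mathcal F(P_1,P_2)=\delta\tr\{J(P_1-P_2)\}+\delta^2\tr\{\Theta(P_1+P_2)\}-\sum_i\psi(t_i).
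\]
For all sufficiently small $\delta>0$, uniformly in $\Theta$, every pair satisfies $\mathcal F\le\delta^2\{v(\Theta)+2cK\}$. Moreover, some pair with $t_1=\dots=t_K$ satisfies $\mathcal F\ge\delta^2\{v(\Theta)-2cK\}$.
\end{lemma}

\begin{proof}
Let $\theta_i$ be the principal angles and $s_i=\sin\theta_i$. Bisecting the principal vectors gives an orthonormal basis $x_1,y_1,\dots,x_K,y_K$ with
\[
P_1-P_2=\sum_is_i(x_iy_i^\top+y_ix_i^\top),\qquad
P_1+P_2-I=\sum_i\cos\theta_i\,(x_ix_i^\top-y_iy_i^\top).
\]
Put $S=\sum_i(x_ix_i^\top-y_iy_i^\top)$ and $b_i=x_i^\top Jy_i\in[-1,1]$. Since $\tr\Theta=0$, $\|\Theta\|\le1$ and $1-\cos\theta_i\le s_i^2$,
\[
\mathcal F\le\delta^2\tr(\Theta S)+\sum_i\{2\delta s_ib_i+2\delta^2s_i^2-\psi(s_i^2)\}.
\]
The ratio $\psi(t)/t$ is bounded away from zero on $(0,1]$. A summand can thus be positive only if $s_i=O(\delta)$. In that case it is at most $2\delta s_ib_i-s_i^2+o(\delta^2)\le\delta^2b_i^2+o(\delta^2)$. Computing $\|[J,S]\|_F^2$ in the eigenbases of $S$ and of $J$ gives
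\[
\sum_ib_i^2\le\sum_{i,j}(x_i^\top Jy_j)^2=\tfrac18\|[J,S]\|_F^2=\|S_{12}\|_F^2 .
\]
This proves the upper bound.

For the lower bound, take $S,Y$ from Lemma \ref{l:refl}(b) and set $P_{1,2}=\frac12(I+\sqrt{1-\delta^2}\,S\pm\delta Y)$. These are rank-$K$ projections with $(P_1-P_2)^2=\delta^2I$, so every $t_i$ equals $\delta^2$. They give $\mathcal F=\delta^2\{\tr(JY)+\tr(\Theta S)-K\}+o(\delta^2)K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:sharp}(b)]
Choose $\alpha'\in(0,\alpha)$ such that $\cos2\alpha'<2\eta$ and $b=\sin2\alpha'<1$ is rational. Set
\[
A_{1,2}=\tfrac12\{I+b(\pm J+\delta\Theta)\},\qquad\tau_0=\frac{b}{4\delta}.
\]
For small $\delta$, both matrices are positive definite. With $\tilde J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$, define the rank-$K$ projections
\[
P_0=\tfrac12(I+\tilde J),\qquad P_{1,2}^*=\tfrac12(I\pm bJ+\cos2\alpha'\,\tilde J).
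\]
Then $\|P_m^*-P_0\|=\sin\alpha'$ and $\|A_m-P_m^*\|\le\frac12(\cos2\alpha'+\delta)$, which is below $\eta$ for small $\delta$. So the instance lies in $\mathcal C(\alpha,\eta)$.

Since $\|P_1-P_2\|_F^2=2\sum_it_i$, we have $L=K-\frac{b}{2\delta}\mathcal F$ with $\psi(t)=t$. Also $0\le L^*\le2K$. A $(1+\epsilon_0)$-approximation of $L^*$ therefore determines $\max\mathcal F$ within $4\delta\epsilon_0K/b$. Take $\epsilon_0=bc\delta/4$. By Lemma \ref{l:pair}, this determines $v(\Theta)$ within $\pm3cK$, which is NP-hard.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:other}]
We use one observation twice. Let $P$ be a rank-$K$ projection, let $\Pi$ be a projection of rank at least $K$, and put $r=K-\tr(\Pi P)$. Choose a rank-$K$ projection $P'\preceq\Pi$ whose range contains that of $\Pi P$. Then $P'P=\Pi P$, so
\begin{equation}\label{e:round}
\|P-P'\|_F^2=2r .
\end{equation}

(a) Let $e_1,e_2\in\mathbb R^2$ be unit vectors with $(e_1^\top e_2)^2=1-t_0$. Put
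\[
\sigma=(1-t_0)h'(t_0+),\qquad\psi(t)=\sigma^{-1}\{h(t_0+(1-t_0)t)-h(t_0)\}.
\]
Fix $\delta$ as in Lemma \ref{l:pair}. For a large constant $\Lambda$, let
\[
A_1=\sigma(\Lambda I+\delta J+\delta^2\Theta)\otimes e_1e_1^\top,\qquad
A_2=\sigma(\Lambda I-\delta J+\delta^2\Theta)\otimes e_2e_2^\top .
\]
Let $L_h$ be \eqref{e:rho} with the penalty replaced by its lower bound $\sum_ih(t_i)$, and let $\Pi_m=I_{2K}\otimes e_me_m^\top$. If $P_m\preceq\Pi_m$ for both $m$, then $P_m=\tilde P_m\otimes e_me_m^\top$ and $t_i=t_0+(1-t_0)\tilde t_i$. Hence
\[
L_h=K\{2\sigma\Lambda+h(t_0)\}-\sigma\mathcal F(\tilde P_1,\tilde P_2).
\]

For a general pair, apply \eqref{e:round} to each $(P_m,\Pi_m)$, and put $r=r_1+r_2$. Passing to $(P_1',P_2')$ lowers the terms involving $\Lambda$ by $\sigma\Lambda r$. It changes the other linear terms by $O(\sqrt{Kr})$. The singular values of $P_1-P_2$ are the $\sqrt{t_i}$, each taken twice, together with zeros. So the Hoffman--Wielandt inequality gives $\sum_i|t_i-t_i'|=O(\sqrt{Kr})$.

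By uniform continuity, for each $\xi>0$ there is $C_\xi$ with $|h(t)-h(t')|\le\xi+C_\xi|t-t'|$. Thus
\[
L_h(P_1,P_2)\ge L_h(P_1',P_2')+\sigma\Lambda r-\xi K-O\{(1+C_\xi)\sqrt{Kr}\}\ge L_h(P_1',P_2')-2\xi K
\]
for $\Lambda$ large enough. The criterion \eqref{e:rho} is at least $L_h$, and it equals $L_h$ at the equal-angle pair of Lemma \ref{l:pair}. Its infimum is therefore within $2(\sigma\delta^2c+\xi)K$ of
\[
K\{2\sigma\Lambda+h(t_0)\}-\sigma\delta^2v(\Theta).
\]
Take $\xi=\sigma\delta^2c/8$. The constants $\sigma$, $h(t_0)$, $e_1$ and $e_2$ can be replaced by fixed rational approximations at a further cost of at most $\xi K$. The infimum is $O(K)$, so a sufficiently accurate constant-factor approximation determines $v(\Theta)$ within $\pm3cK$.

(b) Take $T=3K$ and $(k_0,k_1,k_2)=(K,0,K)$. After division by $T$, problem \eqref{e:jive} minimizes $\tr\{A_1(I-P)\}+\tr\{A_2(I-\Pi)\}$ over projections $P\preceq\Pi$ of ranks $K$ and $2K$. Define
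\[
W=\diag(\tfrac12I_K,I_K),\qquad E=\binom{0}{I_K},\qquad
G=\begin{pmatrix}\delta^2\Theta&\delta E\\ \delta E^\top&0\end{pmatrix}.
\]
Let $A_1=I+2G$ and $A_2=I+\diag(W,0)-G$. Both are positive definite for small $\delta$.

By polar decomposition, the feasible pairs are exactly those with
\[
\Pi=\Gamma\Gamma^\top,\qquad2P-\Pi=\Gamma S\Gamma^\top,\qquad\Gamma=\binom{D}{X},\qquad D=(I-X^\top X)^{1/2},
\]
where $X$ is a $K\times2K$ matrix with $\|X\|\le1$ and $S$ is a traceless reflection. Using $\tr(I-D)\le\|X\|_F^2$,
\begin{align*}
\tr(A_1P)+\tr(A_2\Pi)-\tfrac92K
&=\delta^2\tr(\Theta DSD)+2\delta\tr(EXSD)-\tr(XWX^\top)\\
&=\delta^2\tr(\Theta S)+2\delta\langle X,E^\top S\rangle-\{1+O(\delta)\}\tr(XWX^\top).
\end{align*}
Up to $O(\delta^3K)$, the maximum over $X$ is attained at $X=\delta E^\top SW^{-1}$. Moreover,
\[
\tr(E^\top SW^{-1}SE)=2\|S_{12}\|_F^2+\|S_{22}\|_F^2=K+\|S_{12}\|_F^2 .
\]
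The maximum over $(X,S)$ is therefore $\delta^2\{K+v(\Theta)\}+O(\delta^3K)$.

Take for $R^{(m)}$ a rational approximation of $(TA_m)^{1/2}$ such that $R^{(m)\top}R^{(m)}/T$ is within $\delta^3$ of $A_m$ in spectral norm. This changes the optimum by $O(\delta^3K)$. The normalized minimum loss is $O(K)$, so choosing $\delta$ and then $\epsilon_0$ small proves the claim.

(c) Take a graph on $\{1,\dots,M\}$. Let $d_m$ be the number of neighbors of $m$ that exceed $m$, and put $\varrho=1/(2M)$. Choose unit vectors $x_m,y_m\in\mathbb R^{2M}$ with $x_m^\top y_j=\varrho$ for each edge $m<j$, and with all other inner products between distinct vectors zero. They exist because the prescribed Gram matrix is diagonally dominant. Set
\[
\Pi_m=x_mx_m^\top+y_my_m^\top,\qquad A_m=\Lambda\Pi_m+(1-d_m)x_mx_m^\top,\qquad\tau=\frac1{2\varrho^2}.
\]
Suppose $P_m\preceq\Pi_m$ for all $m$, and write $z_m=x_m^\top P_mx_m\in[0,1]$. For $m<j$, the trace $\tr(P_mP_j)$ equals $\varrho^2z_m(1-z_j)$ on edges and zero otherwise. So $L$ is a known constant minus
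\[
\sum_mz_m-\sum_{\text{edges }m<j}z_mz_j .
\]
This function is multilinear, and its maximum over $[0,1]^M$ is the independence number of the graph.

For general projections, apply \eqref{e:round} in every sector and put $r=\sum_mr_m$. This lowers the terms involving $\Lambda$ by $\Lambda r$ and changes the others by at most $M^{O(1)}\sqrt r$. With a sufficiently large $\Lambda=M^{O(1)}$, and rounding to polynomial precision, $L^*$ is within $1/8$ of the known constant minus the independence number. Computing that number is NP-hard.
\end{proof}

\end{document}
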